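# The largest constant step size for subsequence convergence of mSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, He, Chen, Cheng and Gupta showed that momentum SGD (mSGD) with a small enough constant step size returns infinitely often to the set $\{\|\nabla g\|^2\le\varphi\}$. We ask how large the step size can be. Let $\alpha$ be the momentum coefficient, let $\nabla g$ be $c$-Lipschitz, let the sample gradient have second moment at most $M\|\nabla g\|^2+a$, and put $K=M+a/\varphi$. For $K\ge2$, which covers every $\varphi\le a$, we prove that the threshold over all non-negative losses, convex or not, is exactly
$$\frac{2(1-\alpha^2)}{c\,\big(K+\alpha(K-2)\big)}.$$
This is the value given by a quadratic loss. For every $\alpha>0$ the formula fails as soon as $K$ drops below $2$. For $K<2$ we give a second formula, which is within a factor $1.34$ of the threshold and is asymptotically exact as $\alpha\to1$. Without noise, our results almost double the classical range $2(1-\alpha)/c$ of the non-convex heavy ball method when $\alpha$ is close to $1$, and they show that it can never be more than doubled.

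## 1 Introduction

Training a model amounts to minimizing a loss $g(\theta)$ over $\theta\in\mathbb R^N$. Stochastic gradient descent (SGD) replaces the gradient by a sample gradient $\nabla g(\theta_n,\xi_n)$. Adding Polyak's momentum [2] gives mSGD:
$$v_n=\alpha v_{n-1}+\epsilon\nabla g(\theta_n,\xi_n),\qquad \theta_{n+1}=\theta_n-v_n. \tag{1}$$
Here $\alpha\in[0,1)$, and we take the step size $\epsilon>0$ to be constant. The noise then does not die out, so one asks for returns to a region of small gradient. Theorem 3.4 of Jin et al. [1] states that such returns occur whenever $\epsilon$ is below some $\mu_0^{(\varphi)}>0$. Their proof gives $\mu_0^{(\varphi)}$ of order $1/K$, with unspecified dependence on $\alpha$. Later work [13] gives sharp conditions for vanishing step sizes.

Several explicit conditions on a constant step size are known. For SGD, the descent argument of [3, 4] works for $\epsilon<2/(cK)$, and finite-horizon lower bounds appear in [5]. For momentum without noise, the standard non-convex condition is $\epsilon<2(1-\alpha)/c$ [6, 7]. With noise, [8] allows step sizes of this order but assumes bounded gradients, while [9, 10] remove that assumption and require $\epsilon=O((1-\alpha)^2/c)$. Exact calculations are available for quadratic losses and for linearizations at a minimizer [11, 12]. They need not extend to other losses, since momentum can cycle at step sizes for which it converges on all quadratics of the same class [18, 19]. To our knowledge, the exact threshold over smooth non-convex losses was not known for any $\alpha>0$.

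## 2 Problem of interest and contributions

We look for the largest possible value of $\mu_0^{(\varphi)}$. The contributions are as follows.

1) For $K\ge2$ we determine it exactly, for every $\alpha$. This also gives the exact worst-case noise floor for $\epsilon\le(1-\alpha^2)/c$.

2) We show that $K=2$, where the noise and the gradient have equal size, is a transition point for every $\alpha>0$. For $\alpha\ge2/3$, the quadratic formula is correct if and only if $K\ge2$.

3) For $K<2$ we determine the threshold up to a factor $1.34$, and up to a factor $1+O(1-\alpha)$ for fixed $K$. Without noise we determine it exactly for small $\alpha$ and for a sequence of values of $\alpha$ tending to $1$.

The proofs borrow several ideas. Lyapunov functions with a gradient–velocity cross term appear in [14, 15]. We use the two-point inequality for smooth functions from [16] and the convex-envelope extension from [17]. Noise in fresh orthogonal directions is used for finite horizons in [5], and Lemma B.3 makes such a construction run forever in a fixed dimension. The noiseless case uses the frequency-domain viewpoint of [18] and the polygonal cycles of [19].

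**Paper outline.** Section 3 states the results, Section 4 evaluates them for $\alpha=0.9$, and Section 5 concludes. Complete proofs are in the Appendix.

## 3 Main results

Fix $c>0$, $M\ge1$, $a\ge0$ and $\varphi>0$.

**Assumption 3.1.**

1. The samples $\xi_n$ are independent, with $\mathbb E\,g(\theta,\xi_n)=g(\theta)$ and $\mathbb E\,\nabla g(\theta,\xi_n)=\nabla g(\theta)$.
2. The loss $g$ is non-negative and $\nabla g$ is $c$-Lipschitz.
3. For all $\theta$ and $n$, $\ \mathbb E\|\nabla g(\theta,\xi_n)\|^2\le M\|\nabla g(\theta)\|^2+a$.

The assumption in [1] also restricts the set of stationary points. Our positive results do not need that restriction. Our counterexamples satisfy it, because they have no stationary points, and their samples are identically distributed.

Call $\epsilon$ *admissible* if, in every dimension, for every problem satisfying Assumption 3.1 and all $\theta_1,v_0$, almost surely $\|\nabla g(\theta_n)\|^2\le\varphi$ for infinitely many $n$. Let $\mu^*$ be the largest number such that every $\epsilon<\mu^*$ is admissible. Put
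$$K=M+\frac a\varphi,\qquad A(K)=K+\alpha(2-K),\qquad B(K)=K-\alpha(2-K).$$
Thus $K-1$ bounds the ratio of noise variance to squared gradient outside the target set. Define
$$\overline\mu(K)=\frac{2(1-\alpha^2)}{B(K)},\qquad
\underline\mu(K)=\begin{cases}\overline\mu(K),&K\ge2,\\[4pt] \dfrac{2(1-\alpha^2)A(K)}{K^2+\alpha^2(2-K)^2},&1\le K\le2.\end{cases}$$
The second function satisfies
$$\frac{2(1-\alpha^2)}{\underline\mu(K)}=\max_{0\le t\le1}\Big\{B(K)\,t+A(K)\,\frac{1-t^2}{2}\Big\}. \tag{2}$$
Since $A$ and $B$ are positive and increasing, $\underline\mu$ decreases continuously and strictly to $0$, and $\underline\mu\le\overline\mu$.

### 3.1 Step size threshold under strong noise

We begin with a sufficient condition that holds for all $K\ge1$.

**Theorem 3.1.** *Every $\epsilon<\underline\mu(K)/c$ is admissible. Moreover, define $\kappa>K$ by $\underline\mu(\kappa)=c\epsilon$, and let $\tau$ be the first $n$ with $\|\nabla g(\theta_n)\|^2\le\varphi$. If $v_0=0$, then*
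$$\mathbb E\tau\le1+\frac{A(\kappa)g(\theta_1)}{\epsilon\varphi(\kappa-K)},\qquad
\frac1n\sum_{k=1}^n\mathbb E\|\nabla g(\theta_k)\|^2\le\frac1{\kappa-M}\Big(a+\frac{A(\kappa)g(\theta_1)}{\epsilon n}\Big).$$

**Theorem 3.2.** *No $\epsilon>\overline\mu(K)/c$ is admissible. Consequently, for $K\ge2$,*
$$\mu^*=\frac{2(1-\alpha^2)}{c\,\big(K+\alpha(K-2)\big)}.$$

**Proof sketch of Theorems 3.1 and 3.2.**

Step 1: We bound the change of the loss using the gradients at both ends of a step. With suitable weights, all terms involving the momentum cancel (Lemma B.1).

Step 2: On a quadratic loss, we find a noise that keeps the iterates on a circle (Appendix A).

Step 3: That noise depends on the past. We convert it into independent sampling by storing the past in two extra coordinates (Lemma B.2).

Solving for $\varphi$ gives the noise floor in terms of the effective step size $\eta=\epsilon/(1-\alpha)$.

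**Corollary 3.1.** *Let $a>0$ and $c\eta\le1+\alpha$, and suppose that the denominator of*
$$\varphi^*=\frac{c\eta\,a}{2-c\eta\big(M-\frac{2\alpha}{1+\alpha}\big)}$$
*is positive. Under Assumption 3.1, $\liminf_n\|\nabla g(\theta_n)\|^2\le\varphi^*$ almost surely. For each $\varphi<\varphi^*$ there is a problem satisfying Assumption 3.1 on which $\|\nabla g(\theta_n)\|^2>\varphi$ for all $n$.*

Compared with [9, 10], the range of step sizes is larger by a factor of order $1/(1-\alpha)$. Also, $\varphi^*$ is strictly decreasing in $\alpha$. At a given effective step size, momentum therefore lowers the worst-case noise floor.

### 3.2 Step size threshold under weak noise

The restriction $K\ge2$ in Theorem 3.2 cannot be relaxed.

**Theorem 3.3.** *For every $\alpha\in(0,1)$ there is $K_0<2$ such that $c\mu^*<\overline\mu(K)$ for $K_0<K<2$. If $\alpha\ge2/3$, this holds for all $1\le K<2$.*

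In this range the second branch of $\underline\mu$ describes the threshold.

**Theorem 3.4.** *For all parameters, $\underline\mu(K)\le c\mu^*\le1.34\,\underline\mu(K)$. For fixed $K\in[1,2)$ and $\alpha\to1$,*
$$c\mu^*=\frac{4(1-\alpha)}{1+(K-1)^2}+O\big((1-\alpha)^2\big).$$

**Proof sketch of Theorems 3.3 and 3.4.**

Step 1: We prescribe the response of the iterates to one noise impulse. Lemma B.3 gives inequalities under which that response can be realized by a smooth loss.

Step 2: For Theorem 3.3 we perturb the response of the quadratic. The resulting change in the required noise contains the factor $K-2$ (Lemma B.4).

Step 3: For Theorem 3.4 we use a damped sine wave as the response.

For SGD the threshold is $2/(cK)$. As $\alpha\to1$, momentum multiplies the largest admissible effective step size by $K/(K-1)$ if $K\ge2$, and by $2K/(1+(K-1)^2)$ if $K\le2$. This factor is largest at $K=\sqrt2$, where it equals $1+\sqrt2$.

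The case $K=1$ is the heavy ball method without noise, and here we can say more. For $u\in[0,2]$, let $\mathcal E(u)$ be the positive root in $\epsilon$ of
$$P_\epsilon(u)=4\alpha u^2+2(1-\alpha)^2u+2(1-\alpha)(2-u)\epsilon-\epsilon^2 .$$

**Proposition 3.1.** *For $K=1$,*
$$\min_{0\le u\le2}\mathcal E(u)\ \le\ c\mu^*\ \le\ \inf_{m=2,3,\dots}\mathcal E\Big(1-\cos\frac{2\pi}m\Big)\ \le\ 4(1-\alpha). \tag{3}$$
*If $c\epsilon$ is below the left side, then $\sum_n\|\nabla g(\theta_n)\|^2<\infty$. The left side equals $2(1+\alpha)$ for $\alpha\le\alpha_*:=2/\sqrt3-1$, and equals*
$$(1-\alpha)\left(\frac{\sqrt{1+3\alpha}+\sqrt{\alpha(3+\alpha)}}{1+\alpha}\right)^2 \tag{4}$$
*for $\alpha>\alpha_*$. It coincides with $c\mu^*$ for all $\alpha\le\alpha_*$ and for a sequence of values of $\alpha$ tending to $1$. The upper bounds in (3) hold for every $K\ge1$.*

## 4 Numerical values

The table evaluates the results for $c=1$ and $\alpha=0.9$. No simulation is involved. The second column is the step size whose effective value equals the SGD threshold.

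| $K$ | $2(1-\alpha)/K$ | $\underline\mu(K)$ | $\mu^*$ | $\overline\mu(K)$ |
|---|---|---|---|---|
| 10 | 0.0200 | 0.0221 | 0.0221 | 0.0221 |
| 4 | 0.0500 | 0.0655 | 0.0655 | 0.0655 |
| 2 | 0.1000 | 0.1900 | 0.1900 | 0.1900 |
| 1.5 | 0.1333 | 0.3021 | between 0.302 and 0.362 | 0.3619 |
| 1 | 0.2000 | 0.3989 | between 0.399376 and 0.399377 | 3.8000 |

The last row uses (3) with $m=49$.

## 5 Conclusion

When the noise may be at least as large as the gradient, a quadratic determines the largest admissible step size of mSGD over all smooth non-negative losses. Just below that noise level, other losses are strictly worse. For $K<2$ we have the exact value only for $\alpha=0$ and in the cases listed in Proposition 3.1. Our counterexamples use sample losses that are not uniformly smooth, as Assumption 3.1 permits, and we have not determined the threshold when every sample gradient must be $c$-Lipschitz.

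# Appendix

Replacing $(g,\epsilon,a,\varphi)$ by $(g/c,\,c\epsilon,\,a/c^2,\,\varphi/c^2)$ changes neither the iterates nor $K$. We therefore take $c=1$. Write $p_n=\nabla g(\theta_n)$, $\zeta_n=\nabla g(\theta_n,\xi_n)-p_n$ and $\theta_0=\theta_1+v_0$. Then (1) reads
$$\theta_{n+1}=(1+\alpha)\theta_n-\alpha\theta_{n-1}-\epsilon(p_n+\zeta_n). \tag{5}$$

## A An illustrative example

In each counterexample we choose the process first and the loss afterwards.

**Definition A.1.** An *$(\epsilon,\sigma^2)$-trap* is a process $(\theta_n,p_n)_{n\ge1}$ in a finite-dimensional Euclidean space, together with a fixed $\theta_0$. It is adapted to finite $\sigma$-fields $\mathcal F_n$, with $\mathcal F_1$ trivial, and for some $R>0$ it satisfies the following.

* (T1) $\|p_n\|=R$ for all $n$.
* (T2) Equation (5) holds with $\mathbb E(\zeta_n|\mathcal F_n)=0$ and $\mathbb E(\|\zeta_n\|^2|\mathcal F_n)\le\sigma^2R^2$.
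* (T3) Any two attainable values $(\theta,p)$ and $(\theta',p')$, at equal or different times, satisfy $\|(\theta'+p')-(\theta-p)\|\ge2R$.

**The circle.** Let $0<\epsilon\le2(1+\alpha)$ and $\cos\omega=1-\epsilon/(1+\alpha)$. In $\mathbb C$, set $\theta_0=1$, $p_n=\theta_n$ and $\theta_{n+1}=e^{\mathrm i\omega s_n}\theta_n$. Here $s_0=1$, and each sign $s_n=\pm1$ repeats $s_{n-1}$ with probability $(1+\alpha)/2$. Then
$$\mathbb E(\theta_{n+1}|\mathcal F_n)=(\cos\omega+\mathrm i\alpha s_{n-1}\sin\omega)\theta_n=(1+\alpha-\epsilon)\theta_n-\alpha\theta_{n-1}.$$
Conditions (T1) and (T3) hold with $R=1$. Condition (T2) holds with $\sigma^2=(1-\alpha^2)\sin^2\omega/\epsilon^2$, that is,
$$1+\sigma^2=\overline K(\epsilon):=\frac{2(1-\alpha)}\epsilon+\frac{2\alpha}{1+\alpha}. \tag{6}$$
The decreasing function $\overline K$ is the inverse of $\overline\mu$.

## B Useful lemmas

A convex function $F$ with $2$-Lipschitz gradient satisfies
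$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac14\|\nabla F(y)-\nabla F(x)\|^2$$
[20, Theorem 2.1.5]. Taking $F=\frac12\|\cdot\|^2-g$ gives the two-point inequality of [16]:
$$g(y)-g(x)\le\tfrac12\langle\nabla g(x)+\nabla g(y),y-x\rangle+\tfrac14\big(\|y-x\|^2-\|\nabla g(y)-\nabla g(x)\|^2\big). \tag{7}$$

**Lemma B.1.** *Let Assumption 3.1 hold, let $\kappa\ge1$ and $\epsilon=\underline\mu(\kappa)$, and put*
$$V_n=A(\kappa)g(\theta_n)+\alpha(2-\kappa)\langle p_n,v_{n-1}\rangle+\frac{\alpha^2}\epsilon\|v_{n-1}\|^2 .$$
*Then $V_n\ge0$, and with $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$,*
$$\mathbb E(V_{n+1}|\mathcal F_n)\le V_n-\epsilon\big((\kappa-M)\|p_n\|^2-a\big).$$

**Lemma B.2.** *Suppose an $(\epsilon_0,\sigma^2)$-trap exists, and either $1+\sigma^2<K$ or $\sigma=0$. For every $\epsilon\ge\epsilon_0$ there is a problem satisfying Assumption 3.1, with i.i.d. samples and no stationary point, on which $\|\nabla g(\theta_n)\|^2>\varphi$ for all $n$.*

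A *response* is a real sequence $h\in\ell^2$ with $h_0=0<h_1$. For $j\ge1$ and $k,l\ge0$ define
$$q_j=\frac{(1+\alpha)h_j-\alpha h_{j-1}-h_{j+1}}\epsilon,\qquad h^\pm_j=h_j\pm q_j,$$
$$C(k,l)=\sum_{j\ge1}h^-_{k+j}h^+_{l+j},\qquad K_h=1+\frac{h_1^2}{\epsilon^2\|q\|^2}.$$
Here $q\ne0$, since otherwise $h_j\to h_1/(1-\alpha)$.

**Lemma B.3.** *If a response satisfies*
$$\sup_{(k,l)\ne(0,0)}C(k,l)<C(0,0), \tag{8}$$
*then an $(\epsilon,\sigma^2)$-trap exists whenever $1+\sigma^2>K_h$.*

**Lemma B.4.** *For any response, put $S_\pm=\sum_{j\ge1}h^-_j(h_j-h_{j\pm1})$. Then*
$$\epsilon\|q\|^2\big(K_h-\overline K(\epsilon)\big)=\overline K(\epsilon)\,S_++\alpha\big(\overline K(\epsilon)-2\big)S_-.$$

### B.1 Proof of Lemma B.1

Write $A=A(\kappa)$ and $B=B(\kappa)$. Choose $t\in[0,1]$ with $\|p_{n+1}-p_n\|=t\|v_n\|$. Apply (7) to $x=\theta_n$ and $y=\theta_n-v_n$, multiply by $A$, and add to the right side the non-negative quantity
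$$\tfrac B2\big(t\|v_n\|^2+\langle p_{n+1}-p_n,v_n\rangle\big).$$
Since $A+B=2\kappa$ and $A-B=2\alpha(2-\kappa)$, formula (2) gives
$$A\big(g(\theta_{n+1})-g(\theta_n)\big)\le-\kappa\langle p_n,v_n\rangle-\alpha(2-\kappa)\langle p_{n+1},v_n\rangle+\frac{1-\alpha^2}\epsilon\|v_n\|^2 .$$
Equivalently,
$$V_{n+1}\le Ag(\theta_n)-\kappa\langle p_n,v_n\rangle+\|v_n\|^2/\epsilon .$$
Substitute $v_n=\alpha v_{n-1}+\epsilon(p_n+\zeta_n)$. The conditional mean of the right side is
$$V_n-\epsilon\kappa\|p_n\|^2+\epsilon\,\mathbb E(\|p_n+\zeta_n\|^2|\mathcal F_n),$$
which proves the drift inequality. All second moments are finite by induction.

Smoothness and $g\ge0$ imply $g(\theta_n)\ge\|p_n\|^2/2$. Hence $V_n\ge0$ provided that $2A/\epsilon\ge(2-\kappa)^2$. Using $\epsilon\le\overline\mu(\kappa)$ and $\kappa\ge|2-\kappa|$,
$$\frac{2A}\epsilon\ge\frac{AB}{1-\alpha^2}=\frac{\kappa^2-\alpha^2(2-\kappa)^2}{1-\alpha^2}\ge(2-\kappa)^2.\qquad\square$$

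### B.2 Proof of Lemma B.2

*Step 1: the loss.* Let $Z$ be the set of attainable values of $\theta-p$. Put
$$U(y)=\tfrac12\operatorname{dist}(y,Z)^2+\tfrac12\|y\|^2,\qquad f=\widehat U-\tfrac12\|\cdot\|^2,$$
where $\widehat U$ is the convex envelope of $U$. Since $U\ge\frac12\|\cdot\|^2$, we have $f\ge0$.

The function $U-\|\cdot\|^2$ is an infimum of affine functions, so
$$U(y+d)+U(y-d)\le2U(y)+2\|d\|^2.$$
Translating convex combinations shows that $\widehat U$ satisfies the same inequality. Thus both functions $\frac12\|\cdot\|^2\pm f$ are convex, and $f$ has a $1$-Lipschitz gradient.

For attainable $(\theta,p)$, condition (T3) gives $\operatorname{dist}(y,Z)+\|y-\theta-p\|\ge2R$. So $U$ dominates the affine function $R^2-\frac12\|y-\theta-p\|^2+\frac12\|y\|^2$, and therefore
$$R^2-\tfrac12\|y-\theta-p\|^2\le f(y)\le\tfrac12\|y-\theta+p\|^2 .$$
Both bounds have value $R^2/2$ and gradient $p$ at $y=\theta$. Hence $\nabla f(\theta)=p$.

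*Step 2: scaling.* Multiplying $f$ and the noise by $\epsilon_0/\epsilon\le1$ gives the same trajectory with step size $\epsilon$. Traps can also be dilated. So we may assume that the step size is $\epsilon$ and that $R^2$ is slightly larger than $\varphi$. If $\sigma>0$, we may then assume
$$\sigma^2R^2<(M-1)R^2+a. \tag{9}$$

*Step 3: independent samples.* Append two coordinates $(s,t)$, both starting at rest at $0$, and put
$$g(\theta,s,t)=f(\theta)+\log(1+e^{-t}).$$
This loss is non-negative, has a $1$-Lipschitz gradient and has no stationary point. If $\sigma=0$, we use exact gradients and are done.

Otherwise, give $t$ no noise. Then $t_n$ is deterministic and $t_{n+1}-t_n\ge\epsilon/(1+e^{t_n})$, so $t_n$ increases strictly to infinity. Give $s$ a noise with an independent fair sign and a positive size, which may depend on the history and on the outcome of the current step of the trap. Take all sizes small enough that the total variance stays strictly below the right side of (9). There are finitely many histories of each length. By avoiding finitely many values for each size, we make distinct histories of the same length end at distinct values of $s$.

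Each attainable point $y$ now determines its history, and every bounded set contains finitely many such points. Let $\xi$ be uniform on $[0,1]$, and let $\zeta_y(\xi)$ be a step function with the conditional law of the noise at $y$. Choose disjoint balls, centered at these points and with radii $r_y\le1$, on which
$$\mathbb E\|\zeta_y\|^2\le(M-1)\|\nabla g\|^2+a.$$
With $\beta(r)=(1-r^2)_+^2$, define
$$g(x,\xi)=g(x)+\sum_y\beta\big(\|x-y\|/r_y\big)\,\langle\zeta_y(\xi),x-y\rangle .$$
The sum is locally finite, is $C^1$ in $x$, and has mean zero. In the ball around $y$, its gradient is a symmetric matrix applied to $\zeta_y(\xi)$. With $r=\|x-y\|/r_y$, the eigenvalues of this matrix are $\beta(r)$ and $(1-r^2)(1-5r^2)$. Both lie in $[-1,1]$, and both equal $1$ at the center. So Assumption 3.1 holds everywhere, and mSGD reproduces the process. $\square$

### B.3 Proof of Lemma B.3

The numbers $C(k,l)$ are continuous in $h\in\ell^2$, uniformly in $(k,l)$, and so is $K_h$. After truncating $h$ and recomputing $q$, we may assume $h_j=q_j=0$ for $j>m$.

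Let $\gamma>0$ be the gap in (8). The supremum there is non-negative, so $\gamma\le C(0,0)$. Put $D=\|h^-\|\,\|h^+\|$ and choose an odd $J\ge3$ with $D/(J-1)\le\gamma/2$. Below we choose a small $\iota>0$, and then a large integer $T>m$ with $Dm/T\le\gamma/2$.

*Step 1: the process.* Let $\xi_t\in\mathbb Z_J$ be i.i.d. uniform for $t\ge1$, and let $\xi_t=0$ for $t\le0$. Let $\mathbf s(\xi)$, $\xi\in\mathbb Z_J$, be unit vectors with sum zero and pairwise inner products $-1/(J-1)$. Let $e[r,w]$ be orthonormal vectors indexed by $r\in\mathbb Z_{2T}$ and by words $w$ over $\mathbb Z_J$ of length less than $T$. Define
$$z_t=\frac1{\sqrt T}\sum_{L=0}^{T-1}e[\,t\bmod 2T,\ \xi_{t-L}\cdots\xi_{t-1}]\otimes\mathbf s(\xi_t),$$
$$\theta_n=\sum_{j=1}^mh_jz_{n-j},\qquad p_n=\sum_{j=1}^mq_jz_{n-j}.$$
Any $2T$ consecutive vectors $z_t$ are orthonormal, so (T1) holds with $R=\|q\|$. By the definition of $q$, equation (5) holds with $\zeta_n=-h_1z_n/\epsilon$. This noise has conditional mean zero and squared norm $(K_h-1)R^2$.

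For two attainable states put $G=\langle\theta-p,\theta'+p'\rangle$. Then
$$\|(\theta'+p')-(\theta-p)\|^2=4R^2+2\big(C(0,0)-G\big). \tag{10}$$

*Step 2: comparing two states.* Let the states occur at times $n,n'$, with symbol sequences $\xi,\xi'$. The formulas are invariant under time shifts by $2T$, so we may assume $|n-n'|\le T$. Put $n_0=\min(n,n')$ and $I=\{n_0-m,\dots,n_0-1\}$. Only equal times contribute to $G$:
$$G=\sum_{t\in I}h^-_{n-t}h^+_{n'-t}\langle z_t,z'_t\rangle,\qquad
\langle z_t,z'_t\rangle=\frac{\min(T,L_t+1)}T\,\langle\mathbf s(\xi_t),\mathbf s(\xi'_t)\rangle .$$
Here $L_t\le\infty$ is the number of consecutive times immediately before $t$ at which $\xi$ and $\xi'$ agree.

Let $t_*$ be the first time in $I$ at which the sequences disagree, with $t_*=n_0$ if there is none. Put $\varrho=\min(T,L_{n_0-m})/T$. For $t\in I$ with $t<t_*$, the inner product $\langle z_t,z'_t\rangle$ is within $m/T$ of $\varrho$. For $t\ge t_*$, its absolute value is at most $\max\{m/T,1/(J-1)\}$. Hence, with $(k,l)=(n-t_*,n'-t_*)$,
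$$G\le\varrho\,C(k,l)+\gamma/2 .$$
This gives $G\le C(0,0)$ if $(k,l)\ne(0,0)$ or if $\varrho\le1/2$. If $(k,l)=(0,0)$ and $\varrho=1$, all the inner products equal $1$ and $G=C(0,0)$.

The remaining case is $n=n'=t_*$ with $1/2<\varrho<1$. In that case
$$G\le C(0,0)+Dm/T,\quad\text{and }\ \xi_t\ne\xi'_t\ \text{ for some $t$ with }\ T/2<n-t<2T. \tag{11}$$

*Step 3: separating the remaining pairs.* Append $2T$ coordinates, starting at rest at $0$, in which $p_n$ vanishes. They can only increase the left side of (10).

Let $d_t$ be the representative of $\xi_t-\xi_{t-2T}$ in $\{-\frac{J-1}2,\dots,\frac{J-1}2\}$. At time $t$, give coordinate $t\bmod2T$ the noise $-\iota(1-\alpha)d_t/\epsilon$. It has conditional mean zero, and (T2) holds for small $\iota$, independently of $T$.

If $0<n-t<2T$, then at time $n$ this coordinate equals
$$\iota\sum_{j\ge0}d_{t-2Tj}\big(1-\alpha^{\,n-t+2Tj}\big).$$
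The sum $\sum_jd_{t-2Tj}$ is congruent to $\xi_t$ modulo $J$. Take $T$ so large that $J\alpha^{T/2}/(1-\alpha)\le1/4$. In case (11), the two states then differ by at least $\iota/2$ in this coordinate. This adds at least $\iota^2/4$ to (10), which exceeds $2Dm/T$ for large $T$. Thus (T3) holds in every case. $\square$

### B.4 Proof of Lemma B.4

Put $d_j=h_{j+1}-h_j$ and $W=\sum_{j\ge0}d_j^2$. Telescoping $h_j^2$ gives $\sum_{j\ge1}h_jd_j=-W/2$ and $\sum_{j\ge1}h_jd_{j-1}=W/2$. Therefore
$$\sum_{j\ge1}q_jd_j=S_+-\frac W2,\qquad\sum_{j\ge1}q_jd_{j-1}=\frac W2-S_-.$$
For $j\ge1$ we have $d_j=\alpha d_{j-1}-\epsilon q_j$. Multiplying by $q_j$ and summing gives
$$\epsilon\|q\|^2=\tfrac{1+\alpha}2W-S_+-\alpha S_-.$$
Squaring and summing gives
$$\epsilon^2\|q\|^2K_h=(1-\alpha^2+\alpha\epsilon)W-2\alpha\epsilon S_-.$$
Since $1-\alpha^2+\alpha\epsilon=\frac{1+\alpha}2\,\epsilon\,\overline K(\epsilon)$, eliminating $W$ proves the lemma. $\square$

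## C Proofs of Theorems 3.1–3.4 and Proposition 3.1

The proofs in C.3 and C.4 use the bound $\mu^*\le4(1-\alpha)$, which is proved independently in C.5.

### C.1 Proof of Theorem 3.1

Let $\tau_k$ be the first $n\ge k$ with $\|p_n\|^2\le\varphi$. For $k\le n<\tau_k$,
$$(\kappa-M)\|p_n\|^2-a\ge(\kappa-K)\varphi>0.$$
Sum the inequality of Lemma B.1 up to $\min(\tau_k,n)$, use $V\ge0$, and let $n\to\infty$. This gives
$$\mathbb E(\tau_k-k)\le\frac{\mathbb EV_k}{\epsilon\varphi(\kappa-K)}.$$
So every $\tau_k$ is almost surely finite, and $\epsilon$ is admissible.

If $v_0=0$, then $V_1=A(\kappa)g(\theta_1)$, and $k=1$ gives the bound on $\mathbb E\tau$. Summing without stopping gives the bound on the time average. $\square$

### C.2 Proof of Theorem 3.2 and Corollary 3.1

Let $\epsilon>\overline\mu(K)$ and $\epsilon_0=\min\{\epsilon,2(1+\alpha)\}$. By (6), the circle is an $(\epsilon_0,\sigma^2)$-trap with $1+\sigma^2<K$ or $\sigma=0$. Lemma B.2 shows that $\epsilon$ is not admissible. For $K\ge2$ this matches Theorem 3.1.

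In the corollary, $\epsilon\le1-\alpha^2$. Thus $\kappa=\overline K(\epsilon)\ge2$, $\underline\mu(\kappa)=\epsilon$ and $\varphi^*=a/(\kappa-M)$. If $\varphi>\varphi^*$, then $K<\kappa$ and Theorem 3.1 applies. If $\varphi<\varphi^*$, then $K>\kappa$ and Lemma B.2 applies to the circle. $\square$

### C.3 Proof of Theorem 3.3

Let $K<2$ and $\epsilon=\overline\mu(K)$, so that $\epsilon>1-\alpha^2$. Put $b=1+\alpha-\epsilon$ and consider
$$y_{l+1}=by_l-\alpha y_{l-1}. \tag{12}$$
For $0<\epsilon<2(1+\alpha)$ its solutions decay geometrically, locally uniformly in $\epsilon$. Let $w$ be the solution with $w_{-1}=w_0=1$. In Steps 1 and 2 we assume that $\epsilon<2(1+\alpha)$ and
$$\sup_{l\ge1}w_l<1,\qquad\sup_{l\ge0}\,(1-\epsilon/\alpha)\,w_l<1, \tag{13}$$
and prove $\mu^*<\epsilon$.

*Step 1: a direction of perturbation.* Let $\bar h$ solve (12) with $\bar h_0=0$ and $\bar h_1=1$. For small $\iota>0$ put
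$$r_0=1,\qquad r_k=(1-\epsilon/\alpha+\iota)(1-\iota)^{k-1}\quad(k\ge1).$$
For $k\ge0$ and $l\ge-1$ define
$$\chi_{k+1}=r_k-br_{k+1}+\alpha r_{k+2},\qquad\Gamma(k,l)=\sum_{j\ge1}\chi_{k+j}\bar h_{l+j}.$$
Collecting the coefficient of each $r_j$ gives $\Gamma(k,0)=r_k$ and $\Gamma(k,-1)=r_{k+1}$. Also, $\Gamma(k,\cdot)$ solves (12). Hence $\Gamma(0,0)=1$, $\Gamma(0,1)=1-\alpha\iota$, and uniformly in the indices,
$$\Gamma(0,l)=w_{l-1}+O(\iota)\quad(l\ge2),$$
$$\Gamma(k,l)=(1-\iota)^{k-1}(1-\epsilon/\alpha)w_l+O(\iota)\quad(k\ge1,\ l\ge0).$$
By (13) and $K<2$, we can fix $\iota$ so small that
$$\sup_{k,l\ge0,\ (k,l)\ne(0,0)}\Gamma(k,l)<1,\qquad K\alpha\iota+(K-2)(\epsilon-\alpha\iota)<0. \tag{14}$$

*Step 2: the perturbed response.* For small $t>0$ let $h_0=0$, $h_1=1$ and
$$h_{j+1}=bh_j-\alpha h_{j-1}+\epsilon t\chi_j.$$
Then $h=\bar h+O(t)$ in $\ell^2$, $h^-=t\chi$ and $h^+=2h-t\chi$. So $C(k,l)=2t\,\Gamma(k,l)+O(t^2)$ uniformly, and (8) holds for small $t$. Moreover,
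$$S_+=t\alpha\iota+O(t^2),\qquad S_-=t(\epsilon/\alpha-\iota)+O(t^2).$$
Since $\overline K(\epsilon)=K$, Lemma B.4 and (14) give $K_h<K$ for small $t$.

Now keep $h$ fixed and decrease the step size slightly. Condition (8) persists, and $K_h$ is unchanged because $\epsilon q$ is unchanged. Lemmas B.3 and B.2 give $\mu^*<\epsilon$.

*Step 3: checking (13) near $K=2$.* At $\epsilon=1-\alpha^2$, the quantity
$$w_l^2+\frac{\alpha^2}\epsilon(w_l-w_{l-1})^2$$
decreases by $\epsilon w_l^2$ from $l$ to $l+1$, and it equals $\alpha^2$ at $l=1$. So $|w_l|\le\alpha$ for $l\ge1$. Since $|\alpha-\epsilon|<1$, condition (13) holds. By continuity it holds for slightly larger $\epsilon$, that is, for $K$ slightly below $2$.

*Step 4: checking (13) for $\alpha\ge2/3$.* Put $\delta=1-\alpha\le1/3$. If $\epsilon>4\delta$, then $\mu^*\le4\delta<\epsilon$ already. Otherwise $\delta<\epsilon\le4\delta\le2\alpha$, so $-1\le1-\epsilon/\alpha<1$. Equation (12) gives
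$$w_l^2-bw_lw_{l-1}+\alpha w_{l-1}^2=\alpha^l\epsilon,$$
and we have
$$\frac{4\alpha-b^2}\epsilon=4-2\delta-\epsilon-\frac{\delta^2}\epsilon\ge4-\frac{25}4\delta>4\alpha^2 .$$
Completing the square in $w_{l-1}$ gives $\sup_{l\ge1}w_l^2\le4\alpha^2\epsilon/(4\alpha-b^2)<1$. This proves (13). $\square$

### C.4 Proof of Theorem 3.4

*Step 1: the uniform factor.* We may assume $K\le2$. Put $t=B/A\in(0,1]$, so that
$$\underline\mu(K)=\frac{4(1-\alpha^2)}{A(1+t^2)}.$$
If $t\ge1/2$, then $\overline\mu/\underline\mu=(1+t^2)/(2t)\le5/4$. If $t<1/2$, the identity $(1+\alpha)A-(1-\alpha)B=4\alpha$ gives $A\le8\alpha/(1+3\alpha)$. Then
$$\frac{4(1-\alpha)}{\underline\mu(K)}=\frac{A(1+t^2)}{1+\alpha}\le\frac{10\alpha}{(1+\alpha)(1+3\alpha)}\le\frac{10}{4+2\sqrt3}<1.34 .$$

*Step 2: a damped sine wave.* Put $\delta=1-\alpha$ and $x=K-1$. Since $\underline\mu(K)=4\delta/(1+x^2)+O(\delta^2)$, only the upper bound remains. For $x=0$ it follows from $\mu^*\le4\delta$. So let $0<x<1$.

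With constants $c_1,c_2$ to be chosen, set
$$\eta=\frac4{1+x^2}+c_2\delta,\qquad\epsilon=\eta\delta,\qquad\omega=\frac\pi m,$$
where $m$ is the integer nearest to $\pi/\sqrt{x\epsilon}$. Then $\lambda:=\omega^2/\epsilon=x+O(\sqrt\delta)$. Also set
$$r=\frac{\eta\lambda x}2-c_1\delta,\qquad\rho=\sqrt{1-r\delta},\qquad z=\rho e^{\mathrm i\omega},\qquad h_j=\operatorname{Im}z^j .$$
Note that $r\to2x^2/(1+x^2)\in(0,1)$. The implied constants below depend only on $x$, once $\delta$ is small in terms of $c_1$ and $c_2$.

We have $q_j=\operatorname{Im}(\Lambda z^j)$ with $\Lambda=(1+\alpha-z-\alpha/z)/\epsilon$. Since $1+\alpha-\rho-\alpha/\rho=(1-\rho)(1-\alpha/\rho)=O(\delta^2)$,
$$\operatorname{Re}\Lambda=\lambda+O(\delta),\qquad\operatorname{Im}\Lambda=-\frac{(1-r)\sin\omega}{\rho\eta}.$$
It follows that
$$h_j^\pm=|1\pm\Lambda|\,\rho^j\sin\omega(j\mp\beta_\pm),\qquad\beta_\pm=\frac{1-r}{\eta(1\pm\lambda)}+O(\delta)>0 .$$

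Summing geometric series gives
$$2\|q\|^2=\frac{|\Lambda|^2\rho^2}{1-\rho^2}-\operatorname{Re}\frac{\Lambda^2z^2}{1-z^2}=\frac{\lambda^2}{r\delta}+O(1),$$
where we used $1-z^2=-2\mathrm i\omega(1+O(\omega))$. Since $h_1^2=\epsilon\lambda(1+O(\delta))$,
$$K_h-1=\frac{2r}{\eta\lambda}+O(\delta).$$
Choose $c_1$ large enough that $K_h<K$. For $\beta=\beta_++\beta_-$ we have
$$\frac12-\beta=\frac2{\eta(1-\lambda^2)}\Big(\frac\eta4\big(1+x^2-(\lambda-x)^2\big)-1-c_1\delta\Big)+O(\delta).$$
Since $(\lambda-x)^2=O(\delta)$, a large $c_2$ makes $\frac12-\beta$ exceed any prescribed multiple of $\delta$.

*Step 3: checking (8).* With $c_0=|1-\Lambda^2|/2$,
$$\frac{C(k,l)}{c_0}=\frac{\rho^{k+l+2}}{1-\rho^2}\cos\omega(l-k-\beta)-\operatorname{Re}\frac{z^{k+l+2}e^{\mathrm i\omega(\beta_--\beta_+)}}{1-z^2}. \tag{15}$$
In $(C(0,0)-C(0,1))/c_0$, the first term of (15) contributes
$$\frac12+\frac{\omega^2(1-2\beta)}{2r\delta}+O(\delta).$$
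The second contributes $-\operatorname{Re}\big(z^2e^{\mathrm i\omega(\beta_--\beta_+)}/(1+z)\big)=-\frac12+O(\delta)$, because its terms of first order in $\omega$ are imaginary. Since $\omega^2/\delta=\eta\lambda$, we get $C(0,1)<C(0,0)$ for large $c_2$.

Now fix $k+l$. Then (15) depends on $l-k$ only through the cosine, whose period $2m$ is even. Among even values of $l-k$ the cosine is largest at $0$, and among odd values it is largest at $1$. So it suffices to bound $C(j,j+1)$ and $C(j,j)$.

First,
$$C(0,1)-C(j,j+1)=\sum_{i=1}^jh_i^-h^+_{i+1}\ge0 .$$
Indeed, both sines in the $i$-th term are evaluated in $[\omega i,\omega(i+1)]$, where the sine does not change sign.

Second, $C(0,0)-C(j,j)=\sum_{i=1}^jh_i^-h_i^+$. The $i$-th term is positive unless $m$ divides $i$. In that case it equals $-2c_0\rho^{2i}\sin\omega\beta_-\sin\omega\beta_+$, while the preceding term equals
$$2c_0\rho^{2i-2}\sin\omega(1-\beta_-)\sin\omega(1+\beta_+).$$
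The preceding term is larger in absolute value, since $\beta_\pm<1/2$ and $m\ge3$. So the sum is at least $h_1^-h_1^+>0$ for all $j\ge1$.

This proves (8). Lemmas B.3 and B.2 give $\mu^*\le\epsilon=4\delta/(1+x^2)+c_2\delta^2$. $\square$

### C.5 Proof of Proposition 3.1

For $\epsilon>0$, the sign of $P_\epsilon(u)$ is the sign of $\mathcal E(u)-\epsilon$. Also, $\mathcal E(0)=4(1-\alpha)$ and $\mathcal E(2)=2(1+\alpha)$.

*Step 1: the upper bounds.* Let $\omega=2\pi/m$, $u=1-\cos\omega$ and $\epsilon=\mathcal E(u)$. Put $\theta_n=e^{\mathrm in\omega}$ and $p_n=\Lambda\theta_n$, where
$$\epsilon\Lambda=(1+\alpha)u-\mathrm i(1-\alpha)\sin\omega.$$
Then (T1) and (T2) hold without noise. We have $|\epsilon\Lambda|^2=4\alpha u^2+2(1-\alpha)^2u$, so $P_\epsilon(u)=0$ gives
$$(1-\overline\Lambda)(1+\Lambda)=\frac{2(1-\alpha)}\epsilon\,(1+e^{-\mathrm i\omega}).$$
Thus $\langle\theta_n-p_n,\theta_{n+k}+p_{n+k}\rangle$ is a positive multiple of $\cos k\omega+\cos(k-1)\omega$. This is largest at $k=0$, because $m$ cannot divide both $k$ and $k-1$. Hence (T3) holds, and Lemma B.2 gives $\mu^*\le\mathcal E(u)$ for every $K$. Letting $m\to\infty$ gives the last inequality in (3).

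*Step 2: the lower bound.* For $K=1$ the noise vanishes, so $\epsilon p_n=v_n-\alpha v_{n-1}$. By (7), $4\epsilon^2(g(\theta_n)-g(\theta_{n+1}))\ge Q_n$, where
$$Q_n=2\epsilon\langle v_{n+1}+(1-\alpha)v_n-\alpha v_{n-1},v_n\rangle-\epsilon^2\|v_n\|^2+\|v_{n+1}-(1+\alpha)v_n+\alpha v_{n-1}\|^2 .$$
Define the *symbol* of such a quadratic form by replacing each $\langle v_i,v_j\rangle$ with $\cos(i-j)\omega$. The symbol of $Q_n$ is $P_\epsilon(1-\cos\omega)$.

Let $\epsilon<\min\mathcal E$. For small $\gamma>0$, the form $Q_n-\gamma\|p_n\|^2$ has a non-negative symbol. By the Fejér–Riesz theorem, a non-negative cosine polynomial of degree at most two equals $|b_0+b_1e^{\mathrm i\omega}+b_2e^{2\mathrm i\omega}|^2$ with real $b_j$. So for suitable $b_j$, the form
$$Q_n-\gamma\|p_n\|^2-\|b_0v_{n-1}+b_1v_n+b_2v_{n+1}\|^2$$
has symbol zero. Its coefficients therefore sum to zero for each value of $|i-j|$. Hence it equals $H(v_n,v_{n+1})-H(v_{n-1},v_n)$ for a quadratic form $H$ that does not depend on the loss. Consequently,
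$$W_n=4\epsilon^2g(\theta_n)+H(v_{n-1},v_n)\quad\text{satisfies}\quad W_{n+1}\le W_n-\gamma\|p_n\|^2 .$$

To see that $W_n\ge0$, continue the iteration from $(\theta_n,v_{n-1})$ on the loss
$$y\mapsto g(\theta_n)+\langle p_n,y-\theta_n\rangle+\tfrac12\|y-\theta_n\|^2.$$
This loss dominates $g$ and gives the same value of $W_n$. The iteration converges because $\epsilon<2(1+\alpha)$, so $W$ decreases to a non-negative limit. Thus $W_n\ge0$, and $\sum_n\|p_n\|^2<\infty$.

*Step 3: the minimum.* For $\alpha=0$, the polynomial $P_2(u)=4-2u$ gives $\min\mathcal E=2$. For $\alpha>0$, the parabola $P_\epsilon$ has its vertex at
$$u_\epsilon=\frac{(1-\alpha)(\epsilon-1+\alpha)}{4\alpha}.$$
At $\epsilon=2(1+\alpha)$ we have $u_\epsilon\ge2$ exactly when $\alpha\le\alpha_*$. In that case $P_\epsilon\ge P_\epsilon(2)=0$ on $[0,2]$. So $\min\mathcal E=2(1+\alpha)$, which matches the upper bound with $m=2$.

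For $\alpha>\alpha_*$, write $\epsilon=(1-\alpha)\eta$. The discriminant of $P_\epsilon$ vanishes when
$$(1+\alpha)^2\eta^2-2(1+6\alpha+\alpha^2)\eta+(1-\alpha)^2=0,$$
and the larger root gives (4). At this value, $P_\epsilon(u)=4\alpha(u-u_\epsilon)^2$. Since $\eta>1$, we have $u_\epsilon>0$. Since $P_\epsilon(2)\ge0$, we have $\epsilon\le2(1+\alpha)$, and hence $u_\epsilon<2$. So (4) equals $\min\mathcal E$, attained at $u_\epsilon$.

Finally, this minimizer is positive, is continuous in $\alpha$, and tends to $0$ as $\alpha\to1$. It therefore takes the values $1-\cos(2\pi/m)$ along a sequence of $\alpha$ tending to $1$. For these $\alpha$, the first two inequalities in (3) are equalities. $\square$
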